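# Quasi-polynomial approximation schemes for motif-oriented influence maximization in sparse reciprocal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Motif-oriented influence maximization (MOIM)* asks for $k$ seeds that maximize the expected weight of activated motifs, where a motif is a connected set of users with an activation threshold. The known ratio $\tau\cdot(1-1/e-\varepsilon)$ contains a product $\tau$ of edge probabilities, which is tiny when ties are weak or thresholds are large. We remove both $\tau$ and $1-1/e$ on undirected networks that exclude a fixed minor. We consider the linear threshold and independent cascade models with normalized, polynomially bounded tie strengths, such as $p(u,v)=1/\deg v$. Clique motifs may overlap freely, while each other motif meets boundedly many non-clique motifs. For polylogarithmic thresholds not exceeding $k$, our algorithm has expected ratio $1-\varepsilon$ and runs in quasi-polynomial time. For arbitrary thresholds, it attains this ratio, up to a small additive error, when its own thresholds are lowered by a factor $1-\varepsilon$. For motifs of bounded diameter, the results extend to all network classes of polynomial expansion. Dropping connectivity, bounded overlap or sparsity makes the problem as hard to approximate as Densest $k$-Subgraph.

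## 1 Introduction

Classical *influence maximization (IM)* measures a viral campaign by the number of users it reaches [1]. Many decisions, however, are made by several people together. Zhou, Cao, Liao and Mao [2] therefore introduced MOIM, in which a customer is a strongly connected set of users that buys once enough members are active.

Consider a campaign in a geographic contact network. A couple books a trip if both partners are persuaded, and a district adopts a service if a majority of its residents are. The algorithm of [2] reaches one member of a motif and relies on the motif's own edges to do the rest. Its guarantee is proportional to the smallest probability $\tau$ that a suitable tree inside a motif transmits along every edge. Even in an $n$-node planar network with $p(u,v)=1/\deg v$, this probability can be $O(1/n)$ for a couple and exponentially small for a district.

The premise of MOIM is that connected motifs differ from arbitrary groups, for which the problem contains Densest $k$-Subgraph (DkS) [3]. This raises a basic question: does connectivity still help when $\tau$ is negligible?

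This paper shows that it does on minor-free networks with normalized symmetric ties. For pairwise disjoint groups of two users, the problem is as hard as DkS even on forests. For connected motifs of bounded overlap, there is a quasi-polynomial approximation scheme (Theorem 3). It respects small thresholds exactly. Arbitrary thresholds need a slight relaxation and a small additive error.

The proof has three steps. First, cascades in these networks have logarithmic depth, even when the incoming probabilities at every node sum to one. Second, connectivity lets us attach a super node to every motif, however large, without creating large shallow clique minors. A small random deletion then leaves polylogarithmic treewidth. Third, a small part of the budget suffices to seed whole separators, which splits the cascade into independent pieces.

## 2 Related work

*Node-level influence maximization.* Kempe et al. [1] obtained the ratio $1-1/e-\varepsilon$ from submodularity. Schoenebeck and Tao [4] proved APX-hardness on undirected networks and bounded the spread under degree-normalized probabilities. Bharathi et al. [5] gave an approximation scheme on trees. Požar [6] evaluates the greedy algorithm exactly on graphs of bounded treewidth.

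*Group-level influence maximization.* Zhu et al. [7] and Zhou et al. [2] optimize submodular bounds, which gives instance-dependent ratios. Nguyen et al. [3] relate group objectives to DkS, whose best known polynomial-time ratio on $t$ vertices is about $t^{-1/4}$ [8]. Wilder and Vorobeychik [9] show that the probability of reaching a single quota is inapproximable, and give a guarantee with a relaxed quota.

*Sparse graphs.* Deleting a few nodes to reduce treewidth goes back to Baker [10]. Lemma 3 is a statement of the kind proved by Dvořák [11]. Our proof combines the method of Plotkin, Rao and Smith [12] with the random radii of Linial and Saks [13]. The orientation bound in Lemma 1 follows Hayes [14], and the use of a subdivided clique in Lemma 2 resembles Lee's [15]. Closing a set of bags under lowest common ancestors and trimming a dynamic program are standard devices.

The present work differs from the group-level studies in three ways, under the assumptions of Theorem 3. (a) The ratio is $1-\varepsilon$, whatever the value of $\tau$. (b) Any number of arbitrarily large motifs is handled, with an arbitrarily small relaxation. (c) Connected motifs are separated from arbitrary groups on the same networks.

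## 3 Problem definition

Let $G=(V,E)$ have $n$ nodes, called users, and edge probabilities $p(u,v)$. Cliques, connectivity and minors refer to the underlying undirected graph.

**Cascade Models**: We use the live-edge description [1]. In the independent cascade (IC) model, each edge $(u,v)$ is live independently with probability $p(u,v)$. In the linear threshold (LT) model, each $v$ selects at most one live incoming edge, with these probabilities. A user is active if a live path leads to it from the seed set $S$. In both models, different users choose their incoming live edges independently. In particular, a simple path is live with probability equal to the product of its edge probabilities.

**Definition 1 (Motifs and overlap).** The motifs $g_1,\dots,g_h$ are node sets inducing connected subgraphs. Motif $i$ has a weight $w_i\ge0$ and an integer threshold $1\le r_i\le|g_i|$. The *overlap* is at most $\Delta$ if every non-clique motif intersects at most $\Delta$ other non-clique motifs.

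Thus any list of nodes, edges and triangles has overlap zero, as does any partition into connected districts. Put $\eta=\sum_iw_i$, $r=\max_ir_i$ and $N=n+h$. Let $A_i(S)$ be the number of active members of $g_i$, and define

$$\mathbb I_\alpha(S)=\sum_i w_i\Pr[A_i(S)\ge\alpha r_i],\qquad \mathbb I=\mathbb I_1 .$$

**Problem Definition 1 (MOIM).** Find a set of at most $k$ seeds attaining $OPT=\max_{|S|\le k}\mathbb I(S)$.

If $k\ge r$, seeding members of the heaviest motif shows that $OPT\ge\eta/h$.

**Definition 2 (Reciprocal network).** A network is *reciprocal* if every edge is bidirected and

$$p(u,v)=c_{uv}/C_v,\qquad c_{uv}=c_{vu}>0,\qquad C_v\ge\sum_uc_{uv},\qquad C_v>0 .$$

We write $\Lambda=\sum_vC_v/\min_vC_v$. The *standard weights* $p(u,v)=1/\deg v$ are reciprocal with $\Lambda\le n^2$.

**Definition 3 (Sparsity).** A *depth-$D$ minor* is obtained from a subgraph by contracting disjoint connected *branch sets* of radius at most $D$. A class has *polynomial expansion* if its depth-$D$ minors have average degree at most $(D+2)^c$, for a constant $c$ and all $D$.

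Every subgraph-closed class with balanced separators of size $O(n^{1-\sigma})$, $\sigma>0$, has polynomial expansion [16]. This includes minor-free graphs and nearest-neighbor graphs of fixed degree and dimension.

As in [2], the *super-node graph* $G^+$ is $G$ with one new node per motif, adjacent to the members of that motif.

## 4 Complexity analysis of MOIM

We first show why our assumptions are needed. DkS asks for $k$ vertices of a graph $H$ that span the most edges.

**Theorem 1.** Under both LT and IC, DkS on $t$ vertices reduces to each of the following problems, with values preserved up to an additive $O(1/t)$.

(a) *No connectivity:* the network is a forest with standard weights, and the targets are disjoint pairs that need not be adjacent.

(b) *No overlap bound:* the network is a tree with standard weights, and the motifs are three-node paths.

(c) *No sparsity:* the graph is any graph with a given depth-$D$ minor $K_t$, the motifs are edges, and the probabilities are reciprocal with $\log\Lambda=O((D+1)\log n)$.

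*Proof.* All targets have weight one and require all their members.

(a) For each vertex of $H$, take a star with one leaf per incident edge. The two leaves of each edge form a target. Seeding a center activates its whole star, and a star without seeds stays inactive. Hence $\mathbb I(S)$ is at most the number of edges spanned by the stars that $S$ meets, with equality for centers.

(b) Join a node $z$ to all vertices of $H$, and give each of these $t+1$ nodes $t^5$ leaves. Take a motif $\{u,z,v\}$ for every edge $uv$ of $H$, and budget $k+1$. An unseeded non-leaf can be activated only from a seed or another non-leaf. The probability that this happens anywhere is $O(t^{-3})$. Up to $O(1/t)$, the value is therefore zero if $z\notin S$, and otherwise the number of edges spanned by $S\cap V(H)$.

(c) Root a spanning tree of depth at most $D$ in each branch set, and let $M=n^5$. A tree edge between depths $j-1$ and $j$ gets strength $M^{D+1-j}$, and every other edge gets strength 1. Put $C_v=M^{D+1}$ at roots and $C_v=\max\{1,\sum_uc_{uv}\}$ elsewhere.

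With probability at least $1-2n^2/M$, the live edges entering nodes of the branch sets are exactly the tree edges, directed away from the roots. For each edge of $H$, take one edge between the corresponding branch sets as a motif. The argument of (a) now applies with error at most $1/n$. $\square$

**Theorem 2.** (a) Under LT with standard weights, on a planar network with one motif of weight one, it is NP-hard to distinguish $OPT=1$ from $OPT\le\exp(-n^{\Omega(1)})$.

(b) Suppose that, on every class of polynomial expansion, MOIM with edge motifs and reciprocal probabilities with $\Lambda\le n^2$ has a randomized polynomial-time approximation scheme, under LT or under IC. Then SAT instances of size $s$ can be solved in randomized time $2^{O(s^\sigma)}$ for every $\sigma>0$.

The proof is in Appendix A. Part (a) explains why large thresholds must be relaxed, and part (b) why the running time below is not polynomial.

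## 5 The proposed solution

**Theorem 3 (Main theorem).** Fix $\Delta$, and fix either

- (i) a class of graphs excluding a minor, with no bound on the motif sizes, or
- (ii) a class of polynomial expansion and a bound on the motif diameters.

Consider LT or IC on reciprocal networks from the class, with motifs of overlap at most $\Delta$. Let $\varepsilon,\delta\in(0,1/2)$.

(a) A randomized algorithm running in time $\exp(\mathrm{poly}(\varepsilon^{-1}\log(N\Lambda/\delta)))$ returns at most $k$ seeds with

$$\mathbb E[\mathbb I_{1-\varepsilon}(S)]\ge(1-\varepsilon)\,OPT-\delta\eta .$$

(b) If $k\ge r$, a randomized algorithm running in time $\exp(\mathrm{poly}(r\varepsilon^{-1}\log(N\Lambda)))$ returns at most $k$ seeds with

$$\mathbb E[\mathbb I(S)]\ge(1-\varepsilon)\,OPT .$$

Running times omit a factor polynomial in the input length.

### 5.1 A lower bound of small treewidth for the objective function

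We construct a random lower bound on the objective that is nearly tight at the optimum. The first lemma bounds the depth of the cascade.

**Lemma 1 (Short cascades).** Suppose that the edges of a reciprocal network can be oriented with out-degree at most $\kappa$, where $\kappa\ge1$. For every user $a$, the probability that some live simple path with $d$ edges ends at $a$ is at most $4\Lambda e^{-d/(4096\kappa)}$.

*Proof.* Write such a path backwards as $a=v_0,\dots,v_d$. It is live with probability

$$\pi=\prod_{i=1}^d \frac{c_{v_{i-1}v_i}}{C_{v_{i-1}}}.$$

This is also the probability that the path is followed by the random walk that moves from $u$ to $v$ with probability $c_{uv}/C_u$ and otherwise stops.

Let $L=1024\kappa$. An edge $uv$ is *heavy at $v$* if $c_{uv}\ge C_v/L$, and *light* if it is heavy at neither end. We sum $\pi$ over three kinds of simple paths, which cover all cases.

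Case 1: At least $d/4$ steps use an edge that is heavy at the node entered. After each such step, the walk immediately returns with probability at least $1/L$. A simple path never does so. These paths contribute at most $(1-1/L)^{d/4-1}$.

Case 2: The reversed path satisfies the condition of Case 1. The value $\pi$ equals $C_{v_d}/C_a$ times the probability of the reversed walk. Summing over $v_d$ gives at most $\Lambda(1-1/L)^{d/4-1}$.

Case 3: More than $d/2$ edges are light. Let $F_{uv}=c_{uv}/\sqrt{C_uC_v}$, and split this matrix as $F=F_{\rm light}+F_{\rm heavy}$. For unit vectors $x,y$ and any set of ordered pairs, Cauchy–Schwarz gives

$$\sum F_{uv}|x_uy_v|\le\Big(\sum x_u^2\frac{c_{uv}}{C_u}\Big)^{1/2}\Big(\sum y_v^2\frac{c_{uv}}{C_v}\Big)^{1/2}.$$

Both factors are at most 1, so $\|F_{\rm heavy}\|\le1$. Over the light edges, taken in their orientation, the first factor is at most $\sqrt{\kappa/L}=1/32$. Adding the transpose gives $\|F_{\rm light}\|\le1/16$.

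Now $\pi=\sqrt{C_{v_d}/C_a}\prod_iF_{v_{i-1}v_i}$, and the vector $(\sqrt{C_v/C_a})_v$ has norm at most $\sqrt\Lambda$. There are at most $2^d$ patterns of light and heavy steps. These paths therefore contribute at most $\sqrt\Lambda\,2^d16^{-d/2}=\sqrt\Lambda\,2^{-d}$.

The three bounds sum to at most $4\Lambda e^{-d/(4L)}$. $\square$

The next lemma is where connectivity is used. A super node is a shortcut across its motif, and other paths may still run through that motif. So $G^+$ can contain large clique minors even when $G$ is planar. We show that they cannot be shallow.

**Lemma 2 (Super nodes preserve sparsity).** Let the motifs have overlap at most $\Delta$ and diameter at most $\rho$. Let $q\ge2$ and $t\ge q^6(D+1)(\Delta+1)+2$. If $K_t$ is a depth-$D$ minor of $G^+$, then $K_q$ is a minor of $G$, of depth at most $4(D+1)(\rho+1)$.

*Proof.* Let $T_1,\dots,T_t$ be the branch sets. If one of them consists only of the super node of a clique motif, that clique has at least $t-1\ge q$ members and we are done.

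Otherwise, remove all super nodes of clique motifs from the branch sets. Each has a neighbor in its own branch set, and its neighbors are pairwise adjacent users. The sets therefore remain nonempty, connected, pairwise adjacent and of radius at most $D$.

The *region* of a user is the user itself, and the region of a super node is its motif. Regions are connected in $G$. Adjacent nodes have regions that *touch*, meaning that they intersect or are joined by an edge.

Say that $x$ *points to* $y\ne x$ if $y$ is the super node of a non-clique motif that meets the region of $x$. Each remaining node points to at most $\Delta+1$ nodes. If two of these nodes have intersecting regions, one points to the other.

Fix an edge between each pair of branch sets. Let $P_{ij}$ be a path of at most $D+1$ nodes in $T_i$, from its center to the end of the edge leading to $T_j$. Let $R_{ij}\subseteq V$ be the union of the regions along $P_{ij}$. This set is connected, has diameter at most $s=(D+1)(\rho+1)$, and touches $R_{ji}$.

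Call a triple $(i,j,l)$ of distinct indices *bad* if a node of $P_{ij}$ points into $T_l$. Each pair $(i,j)$ has at most $(D+1)(\Delta+1)$ bad values of $l$. Choose $q+\binom q2\le q^2$ distinct indices at random. The expected number of bad triples among them is less than $q^6(D+1)(\Delta+1)/(t-2)\le1$, so some choice has none. For these indices,

$$i\ne l\ \text{ and }\ R_{ij}\cap R_{lm}\ne\emptyset\quad\Longrightarrow\quad j=l\ \text{ or }\ m=i. \tag{1}$$

Call $q$ of the indices *main*, and assign one of the others to each pair of main indices as its *link*. For a main index $i$, let $U_i$ be the union of $R_{im}$ over the links $m$ of pairs containing $i$. For the link $m$ of $\{i,i'\}$, let $W_m=R_{mi}\cup R_{mi'}$.

All these sets are connected. By (1), the $U_i$ are pairwise disjoint, the $W_m$ are pairwise disjoint, and $W_m$ avoids $U_l$ for $l\notin\{i,i'\}$.

Since $W_m$ touches $U_i$ and $U_{i'}$, a path of length at most $2s+2$ joins them with its interior in $W_m\setminus\bigcup_lU_l$. Add this interior to $U_i$. Doing so for every link gives a $K_q$ minor of depth at most $3s+1\le4s$. $\square$

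**Lemma 3 (Random deletion).** For $\gamma\in(0,1)$, put $\theta=\gamma/(2+2\log_2N)$ and $\ell=\lceil\theta^{-1}\ln(2N/\gamma)\rceil$. Suppose that $K_t$ is not a depth-$2\ell$ minor of a given $N$-node graph. In polynomial time we can sample a node set $X$, together with a tree decomposition of the graph minus $X$, such that every node lies in $X$ with probability at most $\gamma$ and every bag has at most $2\ell t^2$ nodes.

**Algorithm 1:** Split$(C,\mathcal B)$. Distances are measured inside the connected set $C$.

1. Discard from $\mathcal B$ every set with no neighbor in $C$.
2. If $C$ has diameter at most $2\ell$, pick $z\in C$. For each set in $\mathcal B$, take a shortest path in $C$ from $z$ to a neighbor of that set. Let $R$ consist of $z$ and these paths, and add the set $R$ to $\mathcal B$.
3. Otherwise, take two nodes at distance greater than $2\ell$. Let $z$ be one whose ball of radius $\ell$ has at most $|C|/2$ nodes. Draw $j\ge0$ with probability $\theta(1-\theta)^j$. Let $R$ be the nodes at distance exactly $\min\{j,\ell\}$ from $z$, and add them to $X$.
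4. Create the bag $\bigcup\mathcal B$. For each component $C'$ of $C\setminus R$, call Split$(C',\mathcal B)$ on a copy of $\mathcal B$ and attach the result as a child.

*Proof.* Run Split$(C,\emptyset)$ on each component and join the results under an empty bag. Every call removes a node, so there are at most $N$ calls.

The sets in $\mathcal B$ always form a depth-$2\ell$ clique minor. There are thus fewer than $t$ of them, each with at most $2\ell t$ nodes.

Each set occupies a connected part of the recursion tree. Consider an edge $uv$ avoiding $X$, where $u$ enters a set $R$ no later than $v$ enters one. Then $R$ is not discarded while $v\in C$, so some bag contains both ends. The bags therefore form a tree decomposition.

Some draw has $j\ge\ell$ with probability at most $N(1-\theta)^\ell\le\gamma/2$. Say that an execution of line 3 *reaches* $v\in C$ if $\mathrm{dist}(z,v)\le\min\{j,\ell\}$. Then $v$ is deleted or its component shrinks by at least half. So $v$ is reached at most $1+\log_2N$ times.

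Given the past and that $v$ is reached, $j=\mathrm{dist}(z,v)$ has probability $\theta$. Hence $\Pr[v\in X]\le\gamma/2+\theta(1+\log_2N)=\gamma$. $\square$

For $X\subseteq V(G^+)$, the *reduced instance* omits the users in $X$ and the motifs whose super nodes are in $X$. Thresholds are unchanged. Its super-node graph is $G^+-X$, and we denote its objective by $\mathbb I^X_\alpha$.

**Lemma 4 (Lower bound).** For $S\subseteq V\setminus X$ we have $\mathbb I^X_\alpha(S)\le\mathbb I_\alpha(S)$. Suppose that a live simple path with $d$ edges exists with probability at most $\delta$, and that each node lies in $X$ with probability at most $\gamma=\varepsilon^2/(d+1)$. Then an optimal set $S^*$ satisfies

$$\mathbb E_X\big[\mathbb I^X_{1-\varepsilon}(S^*\setminus X)\big]\ge(1-\varepsilon)OPT-\delta\eta .$$

*Proof.* Deletion creates no live paths, which gives the first claim.

Fix a live-edge graph with no simple path of $d$ edges, and a motif $i$ activated by $S^*$. Choose $r_i$ active members and, for each, a live path from $S^*$ with at most $d$ nodes. By Markov's inequality, $X$ meets more than $\varepsilon r_i$ of these paths with probability at most $\gamma d/\varepsilon$. It contains the super node with probability at most $\gamma$. The two probabilities sum to at most $\varepsilon$.

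Sum over motifs and average over live-edge graphs. The excluded graphs contribute at most $\delta\eta$. $\square$

### 5.2 The proposed algorithm

**Node selection based on seeded separators:** The next lemma holds for arbitrary probabilities and does not require connected motifs.

**Lemma 5 (Small treewidth).** Given a tree decomposition of the super-node graph with bags of size at most $\omega$, and $\alpha\in(0,1]$, a randomized algorithm returns at most $k$ seeds with

$$\mathbb E\big[\mathbb I_{(1-\varepsilon)^2\alpha}(S)\big]\ge(1-\varepsilon)\max_{|S^*|\le k}\mathbb I_\alpha(S^*)-\delta\eta .$$

Its running time is $(N/\delta)^{O(\omega/\varepsilon^2+\omega\min\{r,\,\varepsilon^{-1}\log^2N\})}$.

*Proof.* In polynomial time, the decomposition can be made rooted and binary, with height $\lambda=O(\log N)$ and bags $B_x$ of size at most $3\omega$ [17]. We may take the root bag to be empty. Let $\nu=N^{O(1)}$ be the number of tree nodes, and set

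$$b=\lceil6\omega/\varepsilon^2\rceil,\qquad \zeta=\delta/(6\nu),\qquad \xi=\varepsilon/(\lambda+1).$$

Let $V_x$ be the set of users that occur in the subtree of $x$ but not in $B_x$. A motif is *open* at $x$ if its super node is in $B_x$. It is *closed* at $x$ if its super node occurs in the subtree but not in $B_x$.

*Step 1: Plans.* A *plan at $x$* consists of:

- at most one *successor* $y$ in the subtree of each child of $x$;
- a plan at each successor;
- at most $2b$ chosen users in the *piece* $P=V_x\setminus\bigcup_y(V_y\cup B_y)$.

Its seeds are the chosen users, the users of $\bigcup_yB_y\setminus B_x$, and the seeds of its subplans. We evaluate it with the users of $B_x$ also seeded.

Every user adjacent to $P$ from outside is then a seed, and the same holds for each $V_y$. By following a live path from its last seed, we see that the cascade in each of these sets depends only on the edges entering its own nodes. These cascades are independent.

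Let $Y_{x,i}$ count the active members of $g_i$ in $V_x$. If motif $i$ is not closed at a successor, then $Y_{x,i}$ is a sum of independent terms:

$$Y_{x,i}=(\text{active members in }P)+\Big|g_i\cap\Big(\bigcup_yB_y\setminus B_x\Big)\Big|+\sum_{y:\ i\text{ open at }y}Y_{y,i}. \tag{2}$$

If $i$ is closed at $x$, its total count is $A_i=Y_{x,i}+|g_i\cap B_x|$.

*Step 2: A reference plan.* Let $S^*$ maximize $\mathbb I_\alpha$, and assign each of its seeds to one tree node containing it. Going upwards, mark $x$ if more than $b$ seeds are assigned to $x$ and to the unmarked descendants joined to it through unmarked nodes. This marks at most $k/(b+1)$ nodes.

Close the marked set under lowest common ancestors, which at most doubles it, and mark the root. The marked bags contain at most $6\omega k/(b+1)\le\varepsilon^2k$ users.

Take as successors of a marked node its highest marked proper descendants. There is at most one below each child. A connected set of unmarked nodes carries at most $b$ seeds, so every piece contains at most $2b$ seeds of $S^*$. We obtain a plan at the root whose seeds include $S^*$ and number at most $(1+\varepsilon^2)k$.

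*Step 3: Estimation.* There are $N^{O(b)}$ choices of a tree node, its successors, the chosen users, a motif and a count. By Hoeffding's inequality, $O(\zeta^{-2}b\log(N/\delta))$ sampled live-edge graphs estimate all tail probabilities of the first term of (2) within $\zeta$, except with probability $\delta/2$. Assume this event.

Use these empirical laws in (2), still adding the terms independently, and write $\widehat\Pr$ for the resulting probabilities. Replacing one piece at a time shows that each tail probability of each $A_i$ changes by at most $\nu\zeta$.

*Step 4: Dynamic programming.* The *score* of a plan at $x$ is

$$\sum_{i\text{ closed at }x}w_i\,\widehat\Pr[A_i\ge(1-\varepsilon)\alpha r_i].$$

Let $\Gamma=\{\lceil(1+\xi)^j\rceil:j\ge0\}\cap[1,r]$. The *signature* of the plan lists its number of seeds and the integers $\lfloor\widehat\Pr[Y_{x,i}\ge s]/\zeta\rfloor$, for all open $i$ and all $s\in\Gamma$.

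Going upwards, form all plans whose subplans were kept, and keep one of highest score per signature. There are at most $(n+1)(1+1/\zeta)^{3\omega|\Gamma|}$ signatures, and $|\Gamma|=O(\min\{r,\varepsilon^{-1}\log^2N\})$. This gives the running time.

For $\beta\ge1$, write $Y'\succeq_{\beta,z}Y$ if

$$\widehat\Pr[\beta Y'\ge s]\ge\widehat\Pr[Y\ge s]-z\qquad\text{for all real }s\le r.$$

This relation has three properties.

- Equal signatures imply $\succeq_{1+\xi,\zeta}$, because for $0<s\le r$ the grid $\Gamma$ has a point between $s/(1+\xi)$ and $\lceil s\rceil$.
- When relations are composed, the factors multiply and the errors add.
- Relations with a common factor pass to sums of independent nonnegative terms, with the errors added. To see this, replace one term at a time and condition on the others.

Let a marked node $x$ have height $\lambda_x$ and $m_x$ marked nodes in its subtree. We claim that some kept plan at $x$ has as many seeds as the reference plan, satisfies

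$$Y_{x,i}\succeq_{(1+\xi)^{\lambda_x+1},\,m_x\zeta}Y^{\rm ref}_{x,i}\qquad\text{for all open }i, \tag{3}$$

and has score at least $\sum_{i\text{ closed at }x}w_i\big(\widehat\Pr[A_i^{\rm ref}\ge\alpha r_i]-\nu\zeta\big)$.

To prove this by induction, combine the reference choices at $x$ with the kept plans supplied at its successors. By (2), the counts of the open and newly closed motifs satisfy the relation with factor $(1+\xi)^{\lambda_x}$ and error $(m_x-1)\zeta$.

The factor is at most $e^\varepsilon\le1/(1-\varepsilon)$. So each newly closed motif contributes the claimed amount, and the other closed motifs are covered by the subplans' scores. Passing to the kept plan with the same signature does not lower the score, and gives (3).

At the root all motifs are closed. Let $S'$ be the seeds of the best kept root plan with at most $(1+\varepsilon^2)k$ seeds. The claim, two uses of Step 3 and monotonicity give

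$$\mathbb I_{(1-\varepsilon)\alpha}(S')\ge\mathbb I_\alpha(S^*)-3\nu\zeta\eta=\mathbb I_\alpha(S^*)-\delta\eta/2 .$$

*Step 5: Restoring the budget.* Return $S'$ if $|S'|\le k$, and otherwise a uniformly random $k$-subset of it. Each seed is dropped with probability at most $\varepsilon^2$.

Fix a live-edge graph and assign to each active user one seed that reaches it. By Markov's inequality, a motif loses more than an $\varepsilon$ fraction of its active members with probability at most $\varepsilon$. A failure in Step 3 costs at most another $\delta\eta/2$ in expectation. $\square$

**Algorithm 2:** Approximation scheme $(G,k,\varepsilon,\delta)$.

1. Compute a degeneracy orientation of $G$, with out-degree bound $\kappa\ge1$. Set $d=\lceil4096\kappa\ln(4n\Lambda/\delta)\rceil$.
2. Apply Lemma 3 to $G^+$ with $\gamma=\varepsilon^2/(d+1)$.
3. Apply Lemma 5 to the reduced instance with $\alpha=1-\varepsilon$, and return its seeds.

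*Proof of Theorem 3.* By Lemma 1 and a union bound over users, Lemma 4 applies. Together with Lemma 5 it gives

$$\mathbb E\big[\mathbb I_{(1-\varepsilon)^3}(S)\big]\ge(1-\varepsilon)^2OPT-2\delta\eta .$$

Running with $\varepsilon/3$ and $\delta/2$ yields the guarantee in (a).

For the running time, put $J=\varepsilon^{-1}\log(N\Lambda/\delta)$. In both settings $\kappa$ is constant, so $d$ and $D=2\ell$ are polynomial in $J$.

In setting (i), $G$ excludes $K_q$ for a constant $q$. In setting (ii), it excludes $K_q$ at depth $4(D+1)(\rho+1)$ for some $q$ polynomial in $D$. By Lemma 2, $G^+$ has no depth-$D$ minor $K_t$ for some $t$ polynomial in $J$. Lemma 3 then gives bags of size polynomial in $J$, and Lemma 5 runs in time $\exp(\mathrm{poly}(J))$.

For (b), apply (a) with $\varepsilon'=\min\{\varepsilon/2,1/(r+1)\}$ and $\delta=\varepsilon/(2h)$. Since $(1-\varepsilon')r_i>r_i-1$, we have $\mathbb I_{1-\varepsilon'}=\mathbb I$. Since $k\ge r$, we have $\delta\eta\le\varepsilon\,OPT/2$. $\square$

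**Remark 1.** Reciprocity is used only in Lemma 1. Theorem 3 also holds, with $\Lambda$ omitted, for directed networks with $\sum_up(u,v)\le1-\sigma$ at every $v$, where $\sigma>0$ is fixed. There the paths of length $d$ ending at a user have total probability at most $(1-\sigma)^d$. Appendix B treats arbitrary probabilities under a fixed deadline.

## 6 Conclusion

On minor-free reciprocal networks with polynomially bounded $\Lambda$, connected motifs of bounded overlap can be seeded almost optimally in quasi-polynomial time, however small $\tau$ is. Polylogarithmic thresholds not exceeding $k$ are met exactly. Other thresholds are met up to a factor $1-\varepsilon$, with a small additive loss in value. Disconnected groups remain as hard as DkS on the same networks.

The result concerns approximability, and the algorithm is not meant for direct use on large online networks. Two questions remain open: whether planar reciprocal networks admit a polynomial-time scheme, and whether arbitrary directed probabilities on planar networks can be handled without a deadline.

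## References

[1] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[2] M. Zhou, W. Cao, H. Liao, R. Mao. Motif-oriented influence maximization for viral marketing in large-scale social networks. *NeurIPS*, 2024.

[3] L. N. Nguyen, K. Zhou, M. T. Thai. Influence maximization at community level: A new challenge with non-submodularity. *ICDCS*, 2019.

[4] G. Schoenebeck, B. Tao. Influence maximization on undirected graphs: Toward closing the $(1-1/e)$ gap. *ACM Trans. Econ. Comput.*, 2020.

[5] S. Bharathi, D. Kempe, M. Salek. Competitive influence maximization in social networks. *WINE*, 2007.

[6] M. Požar. Exact greedy influence maximization in linear time on bounded-treewidth graphs. arXiv:2609.19960, 2026.

[7] J. Zhu, S. Ghosh, W. Wu. Group influence maximization problem in social networks. *IEEE Trans. Comput. Soc. Syst.*, 2019.

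[8] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.

[9] B. Wilder, Y. Vorobeychik. Controlling elections through social influence. *AAMAS*, 2018.

[10] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.

[11] Z. Dvořák. On classes of graphs with strongly sublinear separators. *European J. Combin.*, 2018.

[12] S. Plotkin, S. Rao, W. D. Smith. Shallow excluded minors and improved graph decompositions. *SODA*, 1994.

[13] N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

[14] T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. *FOCS*, 2006.

[15] J. R. Lee. Separators in region intersection graphs. *ITCS*, 2017.

[16] Z. Dvořák, S. Norin. Strongly sublinear separators and polynomial expansion. *SIAM J. Discrete Math.*, 2016.

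[17] H. L. Bodlaender, T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*, 1998.

[18] M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1976.

[19] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.

[20] J. Nešetřil, P. Ossona de Mendez. *Sparsity: Graphs, Structures, and Algorithms*. Springer, 2012.

[21] E. D. Demaine, M. Hajiaghayi, K. Kawarabayashi. Algorithmic graph minor theory: Decomposition, approximation, and coloring. *FOCS*, 2005.

[22] M. Grohe, S. Kreutzer, S. Siebertz. Deciding first-order properties of nowhere dense graphs. *J. ACM*, 2017.

## A Proof of Theorem 2

(a) We amplify the vertex cover reduction of [1]. Let $H$ be a connected planar graph on $t$ vertices and let $k<t$. Deciding whether $H$ has a vertex cover of size $k$ is NP-hard [18].

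Take $m=t^5+1$ copies of $H$ and a hub adjacent to one vertex of each copy. The only motif is the whole network, all its members are required, and the budget is $mk+1$.

If a cover exists, seed the hub and a cover in every copy. All neighbors of each unseeded user are then seeds, so $OPT=1$.

Otherwise, at least $(m-1)/(k+1)\ge t^4$ copies receive at most $k$ seeds, and each of them contains an edge with no seeded end. The ends of such an edge select each other with probability at least $t^{-2}$, and then both stay inactive. These events are independent, so $OPT\le e^{-t^2}$.

(b) For some constant $\mu>0$, it is NP-hard to distinguish cubic graphs with a vertex cover of size $k$ from those in which any $k$ vertices miss a $\mu$ fraction of the edges. This follows from the APX-hardness of vertex cover in cubic graphs [19].

Fix $\sigma'\in(0,1)$. Given such a graph on $t$ vertices, put $D=\lceil t^{\sigma'}\rceil$ and replace each edge by a path with $2D+1$ edges. Apply the construction of Theorem 1(c) to the radius-$D$ balls around the original vertices. The motifs are the middle edges of the paths, now with threshold 1.

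Up to $o(1)$, the value of a seed set is at most the number of original edges covered by the balls it meets, with equality for their centers. Add isolated users until $\Lambda\le n^2$. This needs only $n=2^{O(D\log t)}$.

These networks form a class of polynomial expansion. In a depth-$j$ minor, a branch set containing no original vertex has degree at most 2. If $j<D/2$, branch sets containing original vertices are pairwise nonadjacent, so the average degree is at most 4. Otherwise it is at most $t+4\le(2j)^{1/\sigma'}+4$.

A polynomial-time scheme for this class would decide the gap problem in randomized time $2^{O(t^{\sigma'}\log t)}$. Since $t$ is polynomial in the size of the SAT instance and $\sigma'$ is arbitrary, the claim follows. $\square$

## B Generalization to cascades with a deadline

Under a deadline of $d$ rounds, a user is active if a live path with at most $d$ edges reaches it from a seed. A class has *bounded expansion* if, for each $D$, its depth-$D$ minors have bounded average degree. It is *nowhere dense* if, for each $D$, they exclude some clique [20].

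**Theorem 4.** Fix a deadline $d$, an overlap bound $\Delta$, a bound $s$ on motif sizes and $\varepsilon>0$, and assume $k\ge r$. Under LT or IC with arbitrary directed probabilities, MOIM has a randomized polynomial-time algorithm with expected ratio

- (a) $1-\varepsilon$ on every class excluding a minor;
- (b) a positive constant on every class of bounded expansion;
- (c) $\Omega(n^{-\varepsilon})$ on every nowhere dense class.

On every subgraph-closed class that is not nowhere dense, MOIM with edge motifs and some fixed deadline is as hard to approximate as DkS.

*Proof.* An activated motif, together with paths to its active members, uses at most $a=s(d+1)$ users. We sample a set $U\subseteq V$ that induces bounded treewidth and contains any given $a$ users with probability at least $\beta$.

For (a) and any fixed $j$, the users can be partitioned in polynomial time into $j$ sets such that deleting any one leaves bounded treewidth [21]. Deleting a random one gives $\beta=1-a/j$.

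For (b) and (c), one can find in polynomial time a coloring with $\chi\ge a$ colors in which any $a$ color classes induce tree-depth at most $a$. Here $\chi=O(1)$ and $\chi=O(n^{\varepsilon/a})$, respectively [20, 22]. Keeping $a$ random classes gives $\beta=\chi^{-a}$.

Restrict the instance to $G[U]$ and the motifs inside $U$. This never raises the objective, and the expected optimum is at least $\beta\,OPT$.

Extend a tree decomposition of $G[U]$ to the super nodes as follows. Each clique motif lies in some bag and receives a new leaf bag. The super node of any other motif is added to all bags meeting that motif. These bags form a subtree because the motif is connected. Bag sizes grow by a factor of at most $\Delta+2$.

The proof of Lemma 5 is unchanged under a deadline, since starting a path at its last seed only shortens it. Apply the lemma with $\alpha=1$, a small constant accuracy $\varepsilon'<1/(2r)$ and $\delta=\varepsilon'\beta/h$. The thresholds are then exact, the running time is polynomial, and the expected ratio is at least $(1-2\varepsilon')\beta$. Choosing $j$ large proves (a), and (b) and (c) follow directly.

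Finally, a subgraph-closed class that is not nowhere dense contains, for some $\ell\ge0$, the $\ell$-subdivision of every graph $H$ [20]. On each subdivided edge, give the first $\ell$ edges probability 1 in the direction away from one chosen end. Set all other probabilities to 0, and make the last edge a motif of threshold 2.

With deadline $\ell+1$, a seed on a subdivision node can be moved to the chosen end without loss. A set of original vertices activates exactly the motifs of the edges it spans in $H$. $\square$
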